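\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Mean field models with heterogeneous rates]{A classification of well-posed mean field models of capacity development with heterogeneous rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finitely many classes of small producers who sell at one price and differ in their depreciation rate $\delta$ and discount rate $r$. We find all families of rates for which the finite horizon equilibrium is unique for all nondecreasing Lipschitz supply curves and all bounded nonincreasing Lipschitz prices, possibly depending on time. Set $\rho=r+\delta$. Without noise, uniqueness holds exactly when $r$ is common to all classes, or when one class has the lowest $\delta$ and the lowest $\rho$ and those with other rates share $\delta$ or share $\rho$. With arbitrary aggregate shocks, it holds exactly when one of $r,\delta,\rho$ is common, or when $\delta$ and $\rho$ take two values each and never rank two classes in opposite orders. In these cases the equilibrium also exists and is Lipschitz in the initial capacities. For two classes in the stationary deterministic model with infinite horizon, the master equation has a Lipschitz solution for all such data if and only if $(\delta_1-\delta_2)(\rho_1-\rho_2)\geq0$.
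\end{abstract}

\maketitle

\section{Introduction}

Decarbonizing electricity means building plants of several kinds, which wear out at different speeds and are financed at different rates; see \cite{Steffen} on the spread of costs of capital among renewable technologies. Public loans and guarantees act on this spread, since they lower the discount rate of selected investors. Yet all these plants depress the same price. To predict the effect of a policy, a regulator first needs to know that such a market has only one equilibrium.\\

Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} describe a single renewable technology by a master equation for the value of a unit of capacity, and deduce its well-posedness from monotonicity. The other capacities in their model are fixed or follow a prescribed rule. Hubert, Lolas and Sircar \cite{HLS} prove existence and uniqueness for homogeneous producers with a finite horizon and irreversible investment, and Campi and Wu \cite{CW} study a version with common noise. Competition between renewable and conventional producers is modelled in \cite{ADT} as a game of entry and exit.\\

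With several technologies, there are two classical ways to prove uniqueness. One identifies the equilibrium with the optimum of a planner, as Lucas and Prescott did \cite{LP}. The other is the monotonicity argument of mean field games \cite{LL,Bertucci,BM} and of forward-backward equations \cite{HP}. Both weight the whole market by one factor $e^{-rt}$, and both break down when discount rates differ. This leaves open whether a common discount rate is needed for uniqueness or only for these proofs.\\

In this paper we settle that question for the model of \cite{ABBC} with finitely many competitive technologies, general supply curves and a finite horizon. A technology has a depreciation rate $\delta$, a discount rate $r$ and a user cost $\rho=r+\delta$; we call $(\delta,\rho)$ its type. We determine the sets of types for which the equilibrium is unique, whatever the horizon, the nondecreasing supply curves and the bounded nonincreasing price. These data are Lipschitz and may depend on time.
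\begin{itemize}
\item Without noise, the condition is that $r$ is constant, or that there is a least type and the other types share $\delta$ or share $\rho$ (Theorem \ref{thm:det}).
\item With aggregate shocks, the condition is that one of $r,\delta,\rho$ is constant, or that the types are totally ordered and $\delta$ and $\rho$ take two values each (Theorem \ref{thm:noise}).
\end{itemize}
In these cases we also prove existence and Lipschitz dependence on the initial capacities.

There are three consequences. First, some coupled systems are well posed on every horizon and for every noise although no monotonicity identity is available (Remark \ref{rem:nomono}). Second, for three technologies with distinct $\delta$ and distinct $\rho$, any gap between discount rates, however small, allows several equilibria for suitable data. Third, the second list is shorter than the first: a single coin toss can destroy uniqueness.

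We then return to the stationary deterministic setting of \cite{ABBC}, with infinite horizon, and let the reserve be built by competitive investors. The master equation has a Lipschitz solution for all data if and only if $\delta$ and $\rho$ do not rank the two technologies in opposite orders (Theorem \ref{thm:stat}). We do not classify infinite horizon models with noise or with more than two technologies. Our counterexamples need nonlinear supply curves, and irreversibility of investment is enough. With the affine supply curves of \cite{ABBC}, finite horizon equilibria are unique for all rates (Proposition \ref{prop:linear}).\\

We know of no earlier classification of this kind for a dynamic market. The closest in spirit is Milchtaich's description of the networks on which heterogeneous users always have a unique equilibrium \cite{Milchtaich}. Several of our tools are borrowed. The Riccati equation for difference quotients is the characteristic equation of Ma, Wu, Zhang and Zhang \cite{MWZZ}; see \cite{HRT} for higher dimensions. The continuation method comes from \cite{HP}, and the invariance of convex sets for backward equations from \cite{BQR}. Testing injectivity by signs of minors goes back to Gale and Nikaid\^o \cite{GN}, and products of two determinants are used for this purpose in reaction network theory \cite{CF,Muller}. Our contribution is to find the invariant sets and the obstructions, and to show that they leave no case undecided.\\

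Section \ref{sec:model} presents the model, with one criterion for well-posedness and one for multiplicity. Sections \ref{sec:det} and \ref{sec:noise} contain the two classifications. Section \ref{sec:stat} treats the stationary model with a competitive reserve.

\section{Capacity development with several technologies}\label{sec:model}

\subsection{The model}
There are $n$ classes of non-atomic producers. Class $i$ has rates $\delta_i,r_i>0$. We set $\rho_i=r_i+\delta_i$ and $\theta_i=(\delta_i,\rho_i)$. The set of types $\Theta=\{\theta_1,\dots,\theta_n\}$ is ordered coordinatewise.

Fix a horizon $T<\infty$ and a filtration satisfying the usual conditions, which carries the aggregate shocks. We write $\E_t$ for the conditional expectation. If a unit of capacity earns the net price $\pi_t$, then the value $u^i$ of a unit and the capacity $K^i$ of class $i$ are given by
\begin{equation}\label{eq:model}
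u^i_t=\E_t\int_t^Te^{-\rho_i(s-t)}\pi_s\,ds,\qquad \dot K^i_t=F_i(t,u^i_t)-\delta_iK^i_t,\qquad K_{t_0}=k\in\R^n .
\end{equation}
Here $F_i$ is the supply curve of new capacity. Indeed, revenues are linear in a producer's own capacity, so a producer with convex installation cost $C(t,y)$ installs at the rate $y$ which maximizes $u^i_ty-C(t,y)$. We write $Z=Z[\pi]=\sum_iK^i$ for the total capacity. An \emph{equilibrium} from $(t_0,k)$ is a solution of \eqref{eq:model} such that
\begin{equation}\label{eq:price}
\pi_t=g(t,Z_t).
\end{equation}

A \emph{market} is a choice of the horizon, the filtration, and progressively measurable $F_i$ and $g$, uniformly Lipschitz in their last variable, such that
\[
F_i \text{ is nondecreasing and } F_i(\cdot,0) \text{ is bounded},\qquad g\text{ is nonincreasing and bounded}.
\]
It is \emph{deterministic} if the filtration is trivial. In \cite{ABBC}, $F(u)=\lambda(u-\alpha)$ and $g(z)=h(p/(z+\varepsilon)-c)^+$ for $z\geq0$. Installation subsidies modify the $F_i$, a uniform production subsidy modifies $g$, and a subsidized loan modifies a type.

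A market is \emph{well posed} if there is exactly one equilibrium from each $(t_0,k)$, and $U(t_0,k):=u_{t_0}$ satisfies $|U(t_0,k)-U(t_0,\tilde k)|\leq C|k-\tilde k|$ almost surely, for a constant $C$.\\

\textbf{The master equation.} In a deterministic market, the master equation is
\begin{equation}\label{eq:master}
\partial_tU_i+\sum_j\big(F_j(t,U_j)-\delta_jk_j\big)\partial_{k_j}U_i-\rho_iU_i+g\Big(t,\sum_jk_j\Big)=0,\qquad U(T,\cdot)=0 .
\end{equation}
Following \cite{BLL}, we define solutions through the characteristics. A continuous $U$, uniformly Lipschitz in $k$, is a \emph{Lipschitz solution} if every solution of $\dot K^i=F_i(t,U_i(t,K))-\delta_iK^i$ is an equilibrium with $u_t=U(t,K_t)$.

Such a solution exists if and only if the market is well posed, and it is then unique. One direction holds because the restriction of an equilibrium to $[t,T]$ is an equilibrium. For the other, equilibria solve the ordinary differential system
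\begin{equation}\label{eq:char}
\dot K^i=F_i(t,u^i)-\delta_iK^i,\qquad \dot u^i=\rho_iu^i-g(t,Z),
\end{equation}
and the graph of a Lipschitz solution is a union of trajectories of \eqref{eq:char}. Every equilibrium meets this graph at time $T$, hence lies on it, and so is determined by $(t_0,k)$.

\subsection{A criterion for well-posedness}\label{sec:riccati}
For bounded adapted processes, we write $X'=Y$ when $X_t=\E_t\int_t^TY_s\,ds$. Without noise this means $-\dot X=Y$ and $X_T=0$. If $f$ is bounded and adapted with uniformly Lipschitz paths, then $(Xf)'=X'f-X\dot f$. For scalar processes and bounded $\omega$, we also have
\begin{equation}\label{eq:comp}
X'=Y-\omega X\quad\Longrightarrow\quad X_t=\E_t\int_t^Te^{-\int_t^s\omega}\,Y_s\,ds .
\end{equation}

Let $\Delta$ and $R$ be the diagonal matrices of the \emph{distinct} values of $\delta$ and of $\rho$, in increasing order. We call \emph{slopes} a progressively measurable pair $(\Lambda,m)$ with nonnegative entries, where $m$ is a scalar and $\Lambda=(\Lambda_{\delta\rho})$ is a matrix vanishing for $(\delta,\rho)\notin\Theta$. Consider the Riccati equation
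\begin{equation}\label{eq:ric}
P'=mJ-RP-P\Delta-P\Lambda P .
\end{equation}
The rows of $P$ are indexed by $\rho$ and its columns by $\delta$, and $J$ is the matrix of ones. Transposing \eqref{eq:ric} exchanges the roles of $\delta$ and $\rho$.

We say that \emph{the Riccati bound holds} if, for all $L$ and $T$, there is $C$ such that every bounded solution of \eqref{eq:ric} on an interval $[t_0,T]\subset[0,T]$, with slopes bounded by $L$, satisfies $|P|\leq C$.

\begin{prop}\label{prop:ric}
If the Riccati bound holds, every market with types $\Theta$ is well posed. If it holds for the trivial filtration, every deterministic market with types $\Theta$ is well posed.
\end{prop}

\begin{proof}
By the contraction principle, a bounded solution of \eqref{eq:ric} extends backward over a time which depends only on its bound and on $L$. Hence \eqref{eq:ric} has a solution on $[0,T]$, with $|P|\leq C$.

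For $\vartheta\in[0,1]$ and a bounded progressively measurable $f$, consider the equation
\begin{equation}\label{eq:cont}
\pi=\vartheta g(\cdot,Z[\pi])+f .
\end{equation}
Take two solutions, with data $(k,f)$ and $(\tilde k,\tilde f)$. Let $v$ be the difference of their unit values, indexed by $\rho$. Let $\kappa$ be the difference of their capacities, summed over classes with the same $\delta$. The difference quotients of the $F_i$, summed over classes of the same type, and that of $-\vartheta g$ define bounded slopes such that
\begin{equation}\label{eq:lin}
\dot\kappa=\Lambda v-\Delta\kappa,\qquad v'=-Rv-mJ\kappa+(f-\tilde f)\one .
\end{equation}
Then $y=v+P\kappa$ satisfies
\begin{equation}\label{eq:y}
y'=(f-\tilde f)\one-(R+P\Lambda)y,\qquad \dot\kappa=\Lambda y-(\Delta+\Lambda P)\kappa .
\end{equation}
Gronwall's lemma, applied backward to $y$ and then forward to $\kappa$, gives
\[
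\|\kappa\|_\infty+\|v\|_\infty+\|\pi-\tilde\pi\|_\infty\leq C\big(|k-\tilde k|+\|f-\tilde f\|_\infty\big),
\]
with $C$ independent of $\vartheta$ and $t_0$. This proves uniqueness and the Lipschitz bound.

Suppose that \eqref{eq:cont} has a solution $S_\vartheta(f)$ for every $f$, as it does for $\vartheta=0$. The map $\pi\mapsto g(\cdot,Z[\pi])$ is Lipschitz on $L^\infty$. Hence $\pi\mapsto S_\vartheta(f+\varepsilon g(\cdot,Z[\pi]))$ is a contraction for $\varepsilon$ below a threshold independent of $\vartheta$. Its fixed point solves \eqref{eq:cont} for $\vartheta+\varepsilon$, and we reach $\vartheta=1$ in finitely many steps.
\end{proof}

\begin{lem}\label{lem:cone}
Let $\mathcal C$ be a closed convex cone of matrices which contains $J$ and is stable under $Q\mapsto e^{-Rs}Qe^{-\Delta s}$ for $s\geq0$. Suppose that, for $Q\in\mathcal C$ and slopes $\Lambda$ in given bounded sets, there is a constant $\nu$ such that $\nu Q-Q\Lambda Q\in\mathcal C$. Then bounded solutions of \eqref{eq:ric} take values in $\mathcal C$.
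\end{lem}

\begin{proof}
For every constant $\nu$,
\begin{equation}\label{eq:duh}
P_t=\E_t\int_t^Te^{-\nu(s-t)}e^{-R(s-t)}\big(m_sJ+\nu P_s-P_s\Lambda_sP_s\big)e^{-\Delta(s-t)}ds .
\end{equation}
Replace $P_s$ on the right by its Euclidean projection on $\mathcal C$, which has no larger norm. For a suitable $\nu$ the result lies in $\mathcal C$. Thus $\E\dist(P_t,\mathcal C)\leq C\int_t^T\E\dist(P_s,\mathcal C)\,ds$, and Gronwall's lemma concludes.
\end{proof}

We first deal with the simplest sets of types. The case of constant $r$ is the classical monotone one.

\begin{prop}\label{prop:common}
If one of $r,\delta,\rho$ is constant on $\Theta$, the Riccati bound holds.
\end{prop}

\begin{proof}
If $r$ is constant, then $R=rI+\Delta$ and $\Lambda$ is diagonal. Lemma \ref{lem:cone} applies to the cone of symmetric positive semidefinite matrices, since $\nu Q-Q\Lambda Q=Q^{1/2}(\nu I-Q^{1/2}\Lambda Q^{1/2})Q^{1/2}$. If $\delta$ or $\rho$ is constant, then $Q$ is a column or a row, so $Q\Lambda Q=\tr(\Lambda Q)Q$. The lemma then applies to the cone of matrices with nonnegative entries. In both cases $P\Lambda P$ belongs to the cone, and \eqref{eq:duh} with $\nu=0$ gives, for the order defined by the cone,
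\begin{equation}\label{eq:upper}
0\leq P_t\leq\|m\|_\infty\int_0^\infty e^{-Rs}Je^{-\Delta s}ds .
\end{equation}
This bounds $P$.
\end{proof}

\subsection{A criterion for multiple equilibria}\label{sec:multi}
In this subsection the filtration is trivial, or is generated by one fair coin tossed at a date $\sigma$. A \emph{node} is a pair $(t,E)$, where $t\in[0,T)\setminus\{\sigma\}$ and $E$ is an atom of the information at time $t$. It \emph{precedes} $(\tilde t,\tilde E)$ if $t<\tilde t$ and $\tilde E\subset E$.

A \emph{schedule} consists of $N$ investment nodes $(\tau_j,E_j)$, each assigned to a class $i_j$, and $N$ price nodes $(t_l,\tilde E_l)$. The dates $t_1<\dots<t_N$ differ from the $\tau_j$. We write $j\prec l$ if the $j$th investment node precedes the $l$th price node. For $x\in\R^n$, set
\[
W(x)=\det\big(e^{-x_{i_j}t_l}\one_{j\prec l}\big)_{l,j}.
\]
The schedule is \emph{reversing} if $W(\delta_1,\dots,\delta_n)\,W(\rho_1,\dots,\rho_n)<0$.

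The effect of investments on total capacity, and that of prices on unit values, are described by
\[
A_{lj}=e^{-\delta_{i_j}(t_l-\tau_j)}\one_{j\prec l},\qquad B_{lj}=\frac{\mathbb P(\tilde E_l)}{\mathbb P(E_j)}\,e^{-\rho_{i_j}(t_l-\tau_j)}\one_{j\prec l}.
\]
Their determinants have the signs of $W(\delta)$ and $W(\rho)$. So, for a reversing schedule and $M=\operatorname{diag}(\mu_l)$ with $\mu_l>0$, we can fix $\gamma>0$ so large that
\begin{equation}\label{eq:neg}
\det(I+\gamma AB^\top M)<0 .
\end{equation}
Let $\varphi$ be a smooth probability density with compact support in $(0,1)$, and let $\varphi_\eta(t)=\varphi(t/\eta)/\eta$. We concentrate the slopes of supply and price near the nodes:
\begin{equation}\label{eq:bumps}
\lambda_i(t)=\gamma\sum_{j:\,i_j=i}\varphi_\eta(t-\tau_j)\one_{E_j},\qquad m(t)=\sum_l\mu^\eta_l(t)\,\varphi_\eta(t-t_l)\one_{\tilde E_l}.
\end{equation}
Here $\mu^\eta_l$ is a continuous function on $[t_l,t_l+\eta]$ with $\sup|\mu_l^\eta-\mu_l|\to0$ as $\eta\to0$.

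\begin{lem}\label{lem:index}
Assume \eqref{eq:neg}. For each small $\eta$, let a market with smooth bounded data have an equilibrium $(\bar\pi,\bar u,\bar K)$ starting at time $0$, along which $\partial_uF_i=\lambda_i$ and $\partial_zg=-m$. If $\eta$ is small enough, this market has a second equilibrium with the same initial capacities.
\end{lem}

\begin{proof}
Equilibria are the fixed points of $\Phi(\pi)=g(\cdot,Z[\pi])$ in the Banach space $\mathcal E$ of continuous adapted processes. The map $\Phi$ is completely continuous with bounded range, so $I-\Phi$ has degree $1$ on large balls. We use the Leray--Schauder index formula \cite[Chapter 2]{Deimling}. It states that if $1$ is not an eigenvalue of $D\Phi(\bar\pi)$, then $\bar\pi$ is isolated and has index $(-1)^e$, where $e$ is the total algebraic multiplicity of the real eigenvalues larger than $1$. It suffices to show that this index is $-1$.

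We have $D\Phi(\bar\pi)w=-m\,\mathcal Gw$, where
\[
(\mathcal Gw)_t=\sum_i\int_0^te^{-\delta_i(t-\tau)}\lambda_i(\tau)\,\E_\tau\int_\tau^Te^{-\rho_i(s-\tau)}w_s\,ds\,d\tau .
\]
Define $\mathcal Y:\mathcal E\to C([0,1])^N$ and $\mathcal X:C([0,1])^N\to\mathcal E$ by
\[
(\mathcal Yw)_l(s)=(\mathcal Gw)_{t_l+\eta s}\big|_{\tilde E_l},\qquad (\mathcal X\xi)_t=\sum_l\mu_l^\eta(t)\varphi_\eta(t-t_l)\one_{\tilde E_l}\,\xi_l\Big(\frac{t-t_l}{\eta}\Big).
\]
Then $m\mathcal G=\mathcal X\mathcal Y$ has the same nonzero eigenvalues as $\mathcal Y\mathcal X$, with the same multiplicities. For small $\eta$, the investment windows are disjoint from the price windows and no window contains $\sigma$. The exponentials vary by $O(\eta)$ on each window. Hence $\mathcal Y\mathcal X$ converges in operator norm to
\[
\xi\longmapsto\gamma AB^\top M\Big(\int_0^1\varphi\,\xi_l\Big)_{l},
\]
whose values are constant functions. The nonzero eigenvalues of this limit are those of $\gamma AB^\top M$. By \eqref{eq:neg}, none equals $-1$ and an odd number of them lie in $(-\infty,-1)$. Both properties persist under small real compact perturbations. So the index is $-1$ for small $\eta$.
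\end{proof}

The degree is $-1$ near $\bar\pi$ and $2$ on the rest of a large ball. Multiplicity therefore survives uniformly small smooth perturbations of the data.

\begin{prop}\label{prop:multi}
If $\Theta$ admits a reversing schedule, some market on the same filtration, with $F_i\geq0$, has at least two equilibria from $(0,0)$. If the schedule uses no coin, the data can be taken smooth and of the form
\begin{equation}\label{eq:form}
F_i(t,u)=F_i(u)>0,\qquad g(t,z)=g_0(z)+s(t).
\end{equation}
\end{prop}

\begin{proof}
Take $\mu^\eta_l=1$ and $\bar\pi=1$, so that $\bar u^i_t=(1-e^{-\rho_i(T-t)})/\rho_i$. Lemma \ref{lem:index} applies to
\[
F_i(t,u)=\lambda_i(t)\big(1+\tanh(u-\bar u^i_t)\big),\qquad g(t,z)=1-m(t)\tanh(z-\bar Z_t),\qquad \bar Z=Z[\bar\pi].
\]
Without a coin we can proceed differently. Since $\bar u^i$ has negative derivative, there is a smooth bounded nondecreasing $F_i(u)$ with $\partial_uF_i(\bar u^i_t)=\lambda_i(t)$. Adding a constant $c$ to $F_i$ adds $ce^{-\delta_it}$ to the derivative of $\bar K^i$. For $c$ large, the $F_i$ are positive and $\bar Z$ has positive derivative. There is then a smooth bounded nonincreasing $g_0$ with $\partial_zg_0(\bar Z_t)=-m(t)$. We set $s(t)=1-g_0(\bar Z_t)$ and apply Lemma \ref{lem:index}.
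\end{proof}

In \eqref{eq:form}, time enters only through an announced subsidy or tax $s(t)$, which is the same for all producers.

\section{Capacity development without aggregate shocks}\label{sec:det}

We now show that one of the two criteria always applies.

\begin{thm}\label{thm:det}
Every deterministic market with types $\Theta$ and finite horizon is well posed if and only if one of the following holds:
\begin{itemize}
\item[(a)] $r$ is constant on $\Theta$;
\item[(b)] $\Theta$ has a least element, and its other elements all have the same $\delta$ or all have the same $\rho$.
\end{itemize}
In these cases \eqref{eq:master} has a unique Lipschitz solution. In every other case, some smooth market of the form \eqref{eq:form} has at least two equilibria from $(0,0)$, and its master equation has no Lipschitz solution.
\end{thm}

\begin{proof}
\textbf{Sufficiency.} We prove the Riccati bound for the trivial filtration. By Proposition \ref{prop:common} and transposition, only one case remains. The distinct rates are $\delta_0<\delta_1$ and $\rho_0<\rho_1<\cdots$, and the only type with depreciation $\delta_0$ is $(\delta_0,\rho_0)$.

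Let $(a_j)$ and $(d_j)$ be the two columns of $P$. Set $\mu=\Lambda_{\delta_0\rho_0}$, $\lambda_l=\Lambda_{\delta_1\rho_l}$ and
\[
\omega=\tr(\Lambda P)=\mu a_0+\sum_l\lambda_ld_l,\qquad D_{jl}=a_jd_l-a_ld_j .
\]
Equation \eqref{eq:ric} gives
\begin{align*}
a_j'&=m-(\rho_j+\delta_0+\omega)a_j+\textstyle\sum_l\lambda_lD_{jl},\\
d_j'&=m-(\rho_j+\delta_1+\omega)d_j+\mu D_{0j},\\
D_{jl}'&=m(a_j-d_j-a_l+d_l)-(\rho_j+\rho_l+\delta_0+\delta_1+\omega)D_{jl}.
\end{align*}
For the last line, note that $P\Lambda P$ is $P$ multiplied on the right by the $2\times2$ matrix $\Lambda P$. Put $q=\delta_1-\delta_0>0$, $p_j=\rho_j-\rho_0\geq0$ and
\[
e=a_0-d_0,\qquad H_j=a_0-a_j,\qquad S_j=a_0-d_0-a_j+d_j,\qquad G_{jl}=D_{0l}-D_{jl}.
\]
Write $X'\simeq Y$ if $X'-Y$ is $X$ times a bounded function. Then
\begin{align*}
a_0'&\simeq m+\textstyle\sum_l\lambda_lD_{0l}, & d_j'&\simeq m+\mu D_{0j},\\
e'&\simeq qa_0+\textstyle\sum_l\lambda_lD_{0l}, & H_j'&\simeq p_ja_0+\textstyle\sum_l\lambda_lG_{jl},\\
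D_{0j}'&\simeq mS_j, & G_{jl}'&\simeq mS_j+p_jD_{0l},\\
S_j'&\simeq p_je+qH_j+\mu D_{0j}+\textstyle\sum_l\lambda_lG_{jl}.
\end{align*}
In reversed time, this is a closed linear differential system with zero initial values, nonnegative source and nonnegative off-diagonal coefficients. All its unknowns are therefore nonnegative. In particular $\omega\geq0$.

Let $X$ solve $\dot X=-(\Delta+\Lambda P)X$ with $X_T=I$, and let $Y=PX$. Then
\[
\dot X=-\Delta X-\Lambda Y,\qquad \dot Y=RY-mJX,\qquad \det X_t=\exp\int_t^T(\tr\Delta+\omega)\,ds\geq1 .
\]
The first two equations bound $X$ and $Y$ in terms of $L$, $T$ and $\Theta$. The third then bounds $P=YX^{-1}$, and Proposition \ref{prop:ric} applies.

\medskip
\textbf{Necessity.} By Proposition \ref{prop:multi}, it suffices to assume that no schedule without a coin is reversing, and to deduce (a) or (b). We keep one class of each type. We write a schedule as a word in chronological order, with the class number for an investment node and $\bullet$ for a price node. Let $e_i(t)=e^{-x_it}$. The sign of $W(x)$ does not change if we add a constant to all the $x_i$ or move the origin of time.

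\emph{Step 1.} For the schedule $1\,2\bullet\bullet$, the determinant $W(x)=e_1(t_1)e_2(t_2)-e_2(t_1)e_1(t_2)$ has the sign of $x_1-x_2$. Hence $(\delta_i-\delta_j)(\rho_i-\rho_j)\geq0$ for all $i,j$, and we may label the types so that $\theta_1<\dots<\theta_n$. We write $\theta_i\ll\theta_j$ if both coordinates increase strictly. The next two steps show that
\begin{equation}\label{eq:triple}
i<j<l\ \text{ and }\ \theta_j\ll\theta_l\quad\Longrightarrow\quad \theta_i\ll\theta_j\ \text{ and }\ r_i=r_j=r_l .
\end{equation}
In these steps we call the three classes $1,2,3$.

\emph{Step 2.} Suppose that $\theta_1\ll\theta_2$ fails. Then one of the vectors $\delta,\rho$ satisfies $x_1=x_2<x_3$, and the other satisfies $x_1<x_2<x_3$. For the schedule $2\,3\bullet1\bullet\bullet$, with the normalization $x_1=0$,
\[
W(x)=\det\begin{pmatrix}e_2(t_1)&e_3(t_1)&0\\ e_2(t_2)&e_3(t_2)&1\\ e_2(t_3)&e_3(t_3)&1\end{pmatrix}.
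\]
If $x_2=0$, this equals $e_3(t_2)-e_3(t_3)>0$. If $x_2>0$, it tends to $e_2(t_1)e_3(t_2)-e_3(t_1)e_2(t_2)<0$ as $t_3\to\infty$. So the schedule is reversing for large $t_3$, a contradiction.

\emph{Step 3.} Now both vectors satisfy $x_1<x_2<x_3$. Consider the schedule
\begin{equation}\label{eq:six}
1\,2\,3\bullet\bullet\;3\bullet1\,2\bullet\bullet\bullet .
\end{equation}
Subtract columns $5,6,4$ from columns $1,2,3$ respectively. The matrix becomes block triangular, and $W=W_0W_1$ with
\begin{equation}\label{eq:W0}
W_0(x)=\det\begin{pmatrix}e_1(t_1)&e_2(t_1)&e_3(t_1)\\ e_1(t_2)&e_2(t_2)&e_3(t_2)\\ e_1(t_3)&e_2(t_3)&0\end{pmatrix}.
\end{equation}
Here $W_1$ is the determinant of $(e_3,e_1,e_2)$ at $t_4,t_5,t_6$. A nonzero combination of three distinct exponentials has at most two real zeros. So $W_1$ does not vanish on the connected set $\{x_1<x_2<x_3\}$, and it has the same sign at $\delta$ and at $\rho$.

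Put $p=x_3-x_2$ and $q=x_3-x_1$. Normalize $x_3=0$ and $(t_1,t_2,t_3)=(-h,0,t)$. Then
\begin{equation}\label{eq:W0bis}
W_0(x)=e^{pt}(1-e^{-qh})-e^{qt}(1-e^{-ph}).
\end{equation}
This has the sign of $t^*_x(h)-t$, where
\[
t^*_x(h)=\frac1{q-p}\log\frac{1-e^{-qh}}{1-e^{-ph}}>0 .
\]
If $t^*_\delta(h)\neq t^*_\rho(h)$ for some $h$, any $t$ between these numbers gives a reversing schedule. Hence $t^*_\delta=t^*_\rho$. As $h\to\infty$ we have $t^*_x(h)\sim e^{-ph}/(q-p)$, so $p$ and $q$ are the same for $\delta$ and for $\rho$. This means $r_1=r_2=r_3$, and \eqref{eq:triple} is proved.

\emph{Step 4.} Suppose that (b) fails. Then $n\geq3$ and $\theta_2\ll\theta_n$, so \eqref{eq:triple} gives $\theta_1\ll\theta_2$ and $r_1=r_2=r_n$. Suppose that (a) fails as well, and take $2<j<n$ with $r_j\neq r_1$. By \eqref{eq:triple}, neither $\theta_2\ll\theta_j$ nor $\theta_j\ll\theta_n$ holds. Thus one of the vectors $\delta,\rho$ has $x_j=x_n$ and the other has $x_j=x_2$. Consider the schedule
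\[
1\,2\,n\bullet\bullet\;j\bullet1\,2\bullet\bullet\bullet .
\]
When $x_j=x_n$, its determinant is that of \eqref{eq:six}, and it takes both signs as the dates vary. When $x_j=x_2$, subtract column $5$ from column $1$, column $4$ from column $2$, and then column $6$ from column $4$. This gives
\[
W(x)=\pm\big(e_1(t_1)e_2(t_2)-e_2(t_1)e_1(t_2)\big)\,e_2(t_3)\,W_1(x),
\]
with $W_1$ formed from $(e_n,e_1,e_2)$. This never vanishes, so its sign does not depend on the dates. Some choice of dates is therefore reversing, a contradiction.
\end{proof}

\section{Capacity development with aggregate shocks}\label{sec:noise}

\subsection{The classification}
The proof of sufficiency above uses the signs of the minors $D_{0j}$, and these signs need not survive conditional expectations. With noise we need a \emph{convex} invariant set, and only part of case (b) has one.

\begin{thm}\label{thm:noise}
Every market with types $\Theta$ and finite horizon, on every filtration, is well posed if and only if one of the following holds:
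\begin{itemize}
\item[(A)] one of $r,\delta,\rho$ is constant on $\Theta$;
\item[(B)] $\Theta$ is totally ordered, and $\delta$ and $\rho$ take two values each.
\end{itemize}
In every other case, some market whose only randomness is one coin toss has at least two equilibria from $(0,0)$.
\end{thm}

\begin{proof}
\textbf{Sufficiency.} By Propositions \ref{prop:ric} and \ref{prop:common}, we only need the Riccati bound in case (B). Let the distinct rates be $\delta_1<\delta_2$ and $\rho_1<\rho_2$. Since $\Theta$ is totally ordered, it does not contain both $(\delta_1,\rho_2)$ and $(\delta_2,\rho_1)$. After a transposition if necessary, we can write
\[
\Lambda=\begin{pmatrix}\lambda_1&\lambda_3\\0&\lambda_2\end{pmatrix},\qquad P=\begin{pmatrix}a&b\\c&d\end{pmatrix}.
\]

\emph{Step 1: an invariant cone.} Let $\mathcal C$ be the closed convex cone generated by
\[
e^{-Rs}Je^{-\Delta s}\quad(s\geq0),\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&-1\\0&0\end{pmatrix}.
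\]
It contains $J$ and is stable under $Q\mapsto e^{-Rs}Qe^{-\Delta s}$. We claim that $\det\geq0$ on $\mathcal C$. For $s_1<s_2<\cdots$ and finitely many weights $w_j\geq0$, the Cauchy--Binet formula gives
\[
\det\sum_jw_je^{-Rs_j}Je^{-\Delta s_j}=\sum_{j<l}w_jw_l\,V_{jl}(\rho)V_{jl}(\delta),\qquad V_{jl}(x)=e^{-x_1s_j-x_2s_l}-e^{-x_1s_l-x_2s_j}.
\]
Both factors $V_{jl}$ are negative, so the sum is nonnegative. Adding the other three generators increases $a$ and $d$ and decreases $b$. As $a,c,d\geq0$, this cannot decrease $ad-bc$, and the claim follows.

For $2\times2$ matrices we have the identity
\[
\nu Q-Q\Lambda Q=\big(\nu-\tr(\Lambda Q)\big)Q+\det Q\begin{pmatrix}\lambda_2&-\lambda_3\\0&\lambda_1\end{pmatrix}.
\]
The right side is in $\mathcal C$ when $Q\in\mathcal C$ and $\nu$ is large. By Lemma \ref{lem:cone}, $P\in\mathcal C$. In particular $a,c,d\geq0$.

\emph{Step 2: the bound.} Equation \eqref{eq:ric} reads
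\begin{align*}
a'&=m-(\rho_1+\delta_1)a-\lambda_1a^2-\lambda_2bc-\lambda_3ac,\\
b'&=m-(\rho_1+\delta_2)b-\lambda_1ab-\lambda_2bd-\lambda_3ad,\\
c'&=m-(\rho_2+\delta_1)c-\lambda_1ac-\lambda_2cd-\lambda_3c^2,\\
d'&=m-(\rho_2+\delta_2)d-\lambda_1bc-\lambda_2d^2-\lambda_3cd .
\end{align*}
By \eqref{eq:comp}, $b\leq LT$ and $c\leq LT$. If $\lambda_3=0$, then also $b\geq0$. In that case $P\Lambda P$ has nonnegative entries and \eqref{eq:upper} holds entrywise.

In general we must bound $b$ from below. Let $\alpha(t)=\sup_{s\geq t}\|a_s\|_\infty$, and define the deterministic nonincreasing function $\beta\geq0$ by
\[
\beta'=-\dot\beta=L\alpha+(L^2T+\rho_2)\beta,\qquad\beta(T)=0 .
\]
Set $\hat a=a+\beta c$ and $\hat b=b+\beta d$. Then $0\leq\hat a\leq\alpha+LT\beta$, and
\[
\hat b'=(1+\beta)m-(\rho_1+\delta_2+\lambda_1\hat a+\lambda_2d)\,\hat b+d\big[\beta'+\lambda_1\beta\hat a-\lambda_3\hat a-(\rho_2-\rho_1)\beta\big].
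\]
The bracket is nonnegative by the choice of $\beta$, so $\hat b\geq0$ by \eqref{eq:comp}. Consequently
\[
\hat a'\leq(1+\beta)m-\lambda_1a\hat a-\lambda_2c\hat b-\lambda_3c\hat a+\beta'c\leq L(1+\beta)+LT\beta' .
\]
Integrating, we get $\alpha\leq LT(1+2\beta)$. Inserted in the equation of $\beta$, this bounds $\beta$, and hence $a$, in terms of $L$, $T$ and $\Theta$. Since $-b\leq\beta d$, we have $d'\leq L+L^2T\beta d$, which bounds $d$. Finally $-\beta d\leq b\leq LT$.

\medskip
\textbf{Necessity.} Suppose that (A) and (B) fail. If (b) fails too, Theorem \ref{thm:det} already gives two equilibria. So assume (b); in particular $\Theta$ is totally ordered. One of the two coordinates is constant off the least type, and it takes exactly two values because (A) fails. The other takes at least three values because (A) and (B) fail. Hence there are classes $1,2,3$, the first being of least type, such that one of the vectors $\delta,\rho$ satisfies $x_1<x_2=x_3$ and the other satisfies $x_1<x_2<x_3$.

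Consider the following schedule. Classes $1$ and $2$ invest before the toss. On heads, class $3$ invests and two price nodes follow, at $t_1<t_2$. On tails there is one price node, at $t_3>t_2$. Its determinant is $W_0$ in \eqref{eq:W0}. By \eqref{eq:W0bis}, it is positive when $p=0<q$, and it is negative for large $t_3$ when $0<p<q$. So the schedule is reversing, and Proposition \ref{prop:multi} concludes.
\end{proof}

\begin{rem}\label{rem:nomono}
Case (B) does not come from a weighted monotonicity identity. Take two types $\theta_1\ll\theta_2$ and no noise. Suppose that a differentiable matrix $G_t$ makes $\kappa^\top G_tv$ nondecreasing along all solutions of $\dot\kappa=\Lambda v-\Delta\kappa$, $\dot v=Rv+mJ\kappa$, for all slopes. Large $\lambda_i$ force $G_t$ to be diagonal, and large $m$ then forces $G_t=\gamma_tI$. Zero slopes give $\dot\gamma+r_i\gamma=0$ for $i=1,2$. So $G=0$ unless $r_1=r_2$.
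\end{rem}

\subsection{The role of the assumptions}
The two theorems concern all supply curves at once. For supply curves close enough to affine ones, uniqueness holds whatever the types. Set $r_*=\min_ir_i$, $\hat\delta_i=\delta_i+r_*/2$ and $\hat\rho_i=\rho_i-r_*/2\geq\hat\delta_i$.

\begin{prop}\label{prop:linear}
Suppose that the difference quotients of each $F_i$ lie in $[\ell_i,L_i]$, where $\ell_i>0$ and
\[
\sqrt{L_i}\,\Big(\sqrt{\hat\rho_i}-\sqrt{\hat\delta_i}\Big)<\sqrt{\ell_i}\,\Big(\sqrt{\hat\rho_i}+\sqrt{\hat\delta_i}\Big).
\]
Then the market has at most one equilibrium from each initial condition. This covers $F_i=\lambda_i(u-\alpha_i(t))$ with constant $\lambda_i>0$.
\end{prop}

\begin{proof}
Let $\kappa_i$, $v_i$ and $\zeta=\sum_i\kappa_i$ be the differences of two equilibria, class by class, with slopes $\lambda_i\in[\ell_i,L_i]$ and $m\geq0$. Applying the product rule to $e^{-r_*t}\kappa_iv_i$ and to $e^{-r_*t}\kappa_i^2$ gives
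\begin{gather*}
\E\int_{t_0}^Te^{-r_*t}\Big(m\zeta^2+\sum_i\big(\lambda_iv_i^2+(\hat\rho_i-\hat\delta_i)\kappa_iv_i\big)\Big)dt=0,\\
\E\int_{t_0}^Te^{-r_*t}\big(\lambda_i\kappa_iv_i-\hat\delta_i\kappa_i^2\big)dt\geq0 .
\end{gather*}
Hence, for any constants $c_i>0$,
\[
\E\int_{t_0}^Te^{-r_*t}\sum_i\Big(\lambda_iv_i^2+(\hat\rho_i-\hat\delta_i-c_i\lambda_i)\kappa_iv_i+c_i\hat\delta_i\kappa_i^2\Big)dt\leq0 .
\]
The $i$th quadratic form is positive definite when $|\sqrt{c_i\lambda_i}-\hat\rho_i^{1/2}|<\hat\delta_i^{1/2}$. By assumption, one $c_i$ achieves this for all $\lambda_i\in[\ell_i,L_i]$. So $\kappa_i=v_i=0$.
\end{proof}

\begin{rem}
Irreversibility is enough to produce the counterexamples. Take $F_i=\lambda(u-\alpha_i(t))^+$ and $\bar\pi=1$, with $\alpha_i=0$ on the investment windows of class $i$ and $\alpha_i=2/\rho_i$ elsewhere. Near $\bar u^i$, the function $F_i$ is affine, with slope $\lambda$ on these windows and $0$ elsewhere. Multiply $m$ by $\gamma/(\lambda\eta)$, and define $g$ as in the first part of Proposition \ref{prop:multi}. The proof of Lemma \ref{lem:index} is unchanged, with the uniform density in place of $\varphi$ on the investment windows.
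\end{rem}

\begin{rem}
The well-posed cases with unequal discount rates rely on all units earning the same price. Suppose instead that class $i$ has a load factor $h_i(t)$, so that $Z=\sum_ih_iK^i$ and a unit earns $h_i\pi$. If $h_i=e^{-\gamma_it}$, the variables $h_iK^i$ and $u^i/h_i$ solve our model with types $(\delta_i+\gamma_i,\rho_i+\gamma_i)$. When $r_1\neq r_2$, suitable $\gamma_i\geq0$ make these two types incomparable, and uniqueness fails for some data.
\end{rem}

\section{Capacity development with a competitive reserve}\label{sec:stat}

We now take $n=2$, no noise, $T=\infty$ and data independent of time. One class is the renewable technology. The other is the reserve, which follows a given rule in \cite{ABBC} and is here built by competitive investors. Equilibria are defined by \eqref{eq:model}--\eqref{eq:price}. The master equation is
\begin{equation}\label{eq:stat}
-\rho_iU_i+\sum_{j=1}^2\big(F_j(U_j)-\delta_jk_j\big)\partial_{k_j}U_i+g(k_1+k_2)=0,\qquad i=1,2,\quad k\in\R^2,
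\end{equation}
and Lipschitz solutions are defined as before. Neither half of the next result follows directly from Theorem \ref{thm:det}, because the horizon is infinite and no subsidy $s(t)$ is available.

\begin{thm}\label{thm:stat}
Suppose that $(\delta_1-\delta_2)(\rho_1-\rho_2)\geq0$. Let $F_1,F_2$ be nondecreasing and Lipschitz, and let $g$ be bounded, nonincreasing and Lipschitz. Then there is exactly one equilibrium from each $k$, equation \eqref{eq:stat} has a unique Lipschitz solution, and almost everywhere
\begin{equation}\label{eq:grad}
-\frac{\operatorname{Lip}(g)}{\rho_i+\delta_j}\leq\partial_{k_j}U_i\leq0 .
\end{equation}
If $(\delta_1-\delta_2)(\rho_1-\rho_2)<0$, there are such data, smooth and nonnegative, for which at least two equilibria start from $k=0$ and \eqref{eq:stat} has no Lipschitz solution.
\end{thm}

\begin{proof}
\textbf{Uniqueness.} Label the classes so that $\theta_1\leq\theta_2$. The difference of two equilibria from $k$ satisfies
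\[
\dot\kappa_i=\lambda_iv_i-\delta_i\kappa_i,\qquad\dot v_i=\rho_iv_i+m\zeta,\qquad\zeta=\kappa_1+\kappa_2,\qquad\kappa(0)=0,
\]
with bounded $\lambda_i,m\geq0$ and bounded $v$. Suppose that $v(0)\neq0$. We have
\[
\dot\zeta=\lambda_1v_1+\lambda_2v_2+(\delta_2-\delta_1)\kappa_1-\delta_2\zeta,
\]
so the system for $(\kappa_1,\zeta,v_1,v_2)$ preserves the nonnegative orthant, in which $\dot v_i\geq\rho_iv_i$. As $v$ is bounded, neither this vector nor its opposite can lie in the orthant at a time when $v\neq0$. Exchanging the equilibria if necessary, we deduce that $v_1(0)>0>v_2(0)$.

Let $\bar t=\inf\{t:v_2(t)>0\}$. Before $\bar t$ we have $\kappa_2\leq0$ and
\[
\frac{d}{dt}(v_1-v_2)=\rho_1(v_1-v_2)-(\rho_2-\rho_1)v_2\geq\rho_1(v_1-v_2).
\]
Hence $\bar t<\infty$ and $v_1(\bar t)>0=v_2(\bar t)$. Moreover $\zeta(\bar t)\geq0$, since otherwise $v_2$ would stay nonpositive just after $\bar t$. Thus $\kappa_1=\zeta-\kappa_2\geq0$ at $\bar t$, and the vector lies in the orthant, a contradiction. So $v(0)=0$, and the two equilibria coincide by \eqref{eq:char}.

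\medskip
\textbf{Existence.} By Theorem \ref{thm:noise}, the market with horizon $T$ is well posed. Its unit values are bounded and Lipschitz in time, uniformly in $T$. Their limit points as $T\to\infty$ give equilibria with infinite horizon. By uniqueness, $U^T(0,k)$ converges to the initial value $U(k)$ of the equilibrium from $k$. With two ordered types, \eqref{eq:upper} holds entrywise, by Proposition \ref{prop:common} or by the case $\lambda_3=0$ in Theorem \ref{thm:noise}. For two initial conditions, \eqref{eq:y} gives $v_0=-P_0\kappa_0$. So $U^T(0,\cdot)$ satisfies \eqref{eq:grad}, and so does $U$. By uniqueness again, $u_t=U(K_t)$ along equilibria, and $U$ is the only Lipschitz solution.

\medskip
\textbf{The counterexample.} Take $\tau_1=\tau_2=0$, $i_j=j$, $t_1=1$, $t_2=2$ and $T=3$. This schedule is reversing by Step 1 of Theorem \ref{thm:det}. Let $\hat K^i_t=(1-e^{-\delta_it})/\delta_i$ and $\hat Z=\hat K^1+\hat K^2$. Set $\mu_l=1/(e^{-\delta_1l}+e^{-\delta_2l})$, and fix $\gamma$ satisfying \eqref{eq:neg}. Define
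\[
\bar\pi_t=\int_t^\infty\big(\varphi_\eta(s-1)+\varphi_\eta(s-2)\big)ds .
\]
The corresponding values $\bar u^i$ are nonincreasing, with derivative in $[-2,0)$ on $[0,\eta]$. Let $F_i$ equal $1$ below $\bar u^i_\eta$, be constant above $\bar u^i_0$, and satisfy $\partial_uF_i(\bar u^i_t)=\gamma\varphi_\eta(t)$. Then $F_i$ is smooth and $1\leq F_i\leq1+2\gamma$.

The resulting capacities from $k=0$ satisfy $0\leq\bar K^i-\hat K^i\leq2\gamma\eta$. For small $\eta$, it follows that $\frac{d}{dt}\bar Z>0$ on $[0,3]$ and that $\bar Z_{2+\eta}<\hat Z_3$. Also $\frac{d}{dt}\bar Z\to\frac{d}{dt}\hat Z$ uniformly on $[1,3]$. Define $g$ by $g(\bar Z_t)=\bar\pi_t$ on $[0,3]$, extended by constants. It is smooth, nonnegative and nonincreasing, and it vanishes on $[\hat Z_3,\infty)$. Along this equilibrium the slopes have the form \eqref{eq:bumps}, with $\mu_l^\eta=1/\frac{d}{dt}\bar Z$. By Lemma \ref{lem:index}, the market with horizon $3$ has a second equilibrium.

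Since $F_i\geq1$, every capacity path from $0$ lies in the set $\{k\geq\hat K_3\}$ at time $3$, and no path leaves this set. The price vanishes there. So both equilibria extend to equilibria with infinite horizon, and $u_3=0$ for both. A Lipschitz solution $U$ would also vanish on this set. Both equilibria would meet its graph at time $3$, hence lie on it and coincide. So there is no such $U$.
\end{proof}

\textbf{Subsidized loans.} Let the renewable technology be class $2$, and suppose that it depreciates faster than the reserve. The condition of Theorem \ref{thm:stat} is then
\[
r_1-r_2\leq\delta_2-\delta_1 .
\]
Uniqueness is guaranteed exactly as long as the financing advantage of renewables does not exceed the gap in depreciation. With the value $\delta_2=\ln(2)/10$ of \cite{ABBC} and, for illustration, $\delta_1=0.025$, the threshold is about $4.4$ percentage points. Constant subsidies to installation, and a constant uniform subsidy to production, leave the types unchanged and never affect this guarantee.

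\end{document}
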